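\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A short proof of the first Gardner transition]
{A Short Proof of the First Gardner Transition in the Ising Pure $p$-Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou proved that, for every $p\ge3$, the Parisi measure of the Ising pure
$p$-spin glass is replica symmetric exactly up to a critical inverse
temperature $\beta_1^p$, and has two atoms on an interval just above it. We
give a short proof of this theorem. One covariance inequality shows that the
self-consistency equation at $\beta_1^p$ has exactly three solutions, all
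simple. At nearby temperatures it therefore has at most three, whereas a third
point in the support of the Parisi measure would force a fourth. The proof uses
no numerical evaluation and does not construct a two-atom candidate. It also
expresses $\beta_1^p$ as an explicit one-dimensional minimum.
\end{abstract}

\maketitle

\section{Introduction and main results}

The Ising pure $p$-spin glass with $p\ge3$ is a standard mean field model in
which replica symmetry breaks through the sudden appearance of a positive
overlap; see \cite{MPV} for the physical background. This paper gives a simpler
proof of Zhou's theorem \cite{Zhou1} on that transition, at zero external
field.

Fix an integer $p\ge3$ and an inverse temperature $\beta>0$. A configuration
$\sigma\in\{-1,+1\}^N$ has energy
\[
H_N(\sigma)=\frac{\beta}{N^{(p-1)/2}}\sum_{1\le i_1,\dots,i_p\le N}
g_{i_1,\dots,i_p}\,\sigma_{i_1}\cdots\sigma_{i_p},
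\]
with independent standard Gaussian couplings. Thus
$\E H_N(\sigma^1)H_N(\sigma^2)=N\xi(\sigma^1\cdot\sigma^2/N)$, where
\[
\xi(u)=\xi_\beta(u)=\beta^2u^p.
\]
Let $M[0,1]$ be the compact space of probability measures on $[0,1]$ with the
weak topology. The Parisi formula, due to Talagrand \cite{Tal} for even $p$ and
to Panchenko \cite{Pan} in general, identifies the limiting free energy with
the minimum over $M[0,1]$ of a functional $\mathcal P_\beta$, recalled in
Section~\ref{sec:char}. Auffinger and Chen \cite{ACunique} showed that there is
only one minimizer. It is called the Parisi measure, and we write it as
$\mu_\beta$. It is \emph{replica symmetric} (RS) if its support is one point,
and \emph{one-step replica symmetry breaking} (1RSB) if its support is two
points. The support always contains $0$ \cite{AC}, so RS means
$\mu_\beta=\delta_0$.

Gardner \cite{Gardner} predicted that, as $\beta$ grows, the model passes from
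RS to 1RSB and later to full replica symmetry breaking. Chen \cite{ChenTensor}
characterized the high temperature regime by a scalar inequality. Zhou
\cite{Zhou1} established the first transition, including the 1RSB phase. The
sequel \cite{Zhou2} treats the second transition and takes the first as an
input. The result we reprove is the main theorem of \cite{Zhou1}.

\begin{theorem}\label{thm:main}
For every $p\ge3$ there are $\beta_1^p>0$ and $\epsilon_p>0$ with the following
properties.
\begin{enumerate}
\item $\mu_\beta=\delta_0$ if and only if $0<\beta\le\beta_1^p$.
\item If $\beta_1^p<\beta\le\beta_1^p+\epsilon_p$, then
$\mu_\beta=m_\beta\delta_0+(1-m_\beta)\delta_{q_\beta}$ with
$0<m_\beta,q_\beta<1$.
\end{enumerate}
\end{theorem}

The proof in \cite{Zhou1} has two long steps. The first is a convexity lemma,
obtained from a second derivative computation, an inequality for the
arctangent, Sturm's theorem for a quintic, and numerical evaluations. We
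replace it by Lemma~\ref{lem:inflection}, which only needs the fact that two
increasing functions have nonnegative covariance. The second step computes the
optimality condition for two-atom measures, solves the two stationarity
equations, and verifies that the solution is optimal. We omit that construction
altogether and bound the size of $\supp\mu_\beta$ by Rolle's theorem. Our
inputs are the general facts in Theorem~\ref{thm:known}. They hold for all
mixed $p$-spin models at zero field and predate \cite{Zhou1}. No result of
\cite{Zhou1,Zhou2} is assumed.

Several ingredients have close relatives. The scalar criterion behind part (1)
is that of \cite{ChenTensor,Zhou1}. Pei \cite[Appendix B.2]{Pei} gives another
proof that Zhou's critical equations \eqref{eq:boundary} have a unique
solution, from a property of the function $\psi$ below. We have not compared
the details of that proof with ours, and we claim no priority for
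Lemma~\ref{lem:inflection}. The formula for $\psi'$, covariance inequalities
for tilted Gaussian weights, changes of the time variable, and the compactness
argument for continuity of $\mu_\beta$ all occur in \cite[Section 3.1]{Zhou2}.
Aronow and Lopatto \cite[Section 2]{AL} use convergence of the optimality
function and its derivatives, with the implicit function theorem, to show that
a nondegenerate atomic Parisi measure keeps its number of atoms under
perturbation. Bounding a support by counting zeros is familiar from spherical
models \cite{TalSph}, where the optimality function is explicit.

Section~\ref{sec:transition} defines $\beta_1^p$ and outlines the argument.
Section~\ref{sec:char} states the facts we use about Parisi measures.
Sections~\ref{sec:rs} and~\ref{sec:rsb} prove the two parts of
Theorem~\ref{thm:main}.

\section{The transition of the Parisi measure from RS to 1RSB}
\label{sec:transition}

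\subsection{Characterization of $\beta_1^p$ and proof ideas}

Let $g$ be a standard Gaussian variable. For $t\ge0$ put
\[
\psi(t)=e^{-t/2}\,\E\big[\tanh^2(\sqrt t\,g)\cosh(\sqrt t\,g)\big],
\qquad \Psi(t)=\int_0^t\psi(s)\,ds.
\]
We define $\beta_1^p\ge 0$ by
\begin{equation}\label{eq:beta}
(\beta_1^p)^2=\inf_{t>0}R(t),\qquad
R(t)=\frac{(p-1)^{p-1}}{p^p}\cdot\frac{t^p}{\Psi(t)^{p-1}}.
\end{equation}
For $u\ge0$, let $\theta(u)=u\xi'(u)-\xi(u)=(p-1)\beta^2u^p$ and
\[
C_\beta(u)=\tfrac12\big[\Psi(\xi'(u))-\theta(u)\big],\qquad
D_\beta(u)=\psi(\xi'(u))-u.
\]
These are the functions with the same names in \cite{Zhou1}; see
Remark~\ref{rem:same}. Since $\theta'(u)=u\xi''(u)$,
\begin{equation}\label{eq:CD}
C_\beta'=\tfrac12\,\xi''D_\beta,\qquad C_\beta(0)=D_\beta(0)=0.
\end{equation}
Zhou locates the transition through the equations
\begin{equation}\label{eq:boundary}
C_\beta(q)=0,\qquad D_\beta(q)=0.
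\end{equation}
The next statement recovers that description and gives the count of zeros that
we need.

\begin{proposition}\label{prop:critical}
The system \eqref{eq:boundary} has exactly one solution $(\beta,q)$ in
$(0,\infty)^2$. It has the form $(\beta_1^p,q_1^p)$ with $q_1^p<1$. The
function $D_{\beta_1^p}$ has exactly three zeros $0<r<q_1^p$ in $[0,\infty)$,
and its derivative is nonzero at each of them.
\end{proposition}

Here is the plan. The measure $\delta_0$ is optimal exactly when $C_\beta\le0$,
and by homogeneity of $\xi$ this inequality rearranges to $\beta^2\le R$. That
gives part (1). For part (2), we consider the self-consistency function $F$ of
the true Parisi measure, defined in \eqref{eq:Ff}. As
$\beta\downarrow\beta_1^p$ it tends to $D_{\beta_1^p}$ in $C^1$, so it has at
most three zeros. Three support points would produce at least four.

The proof also shows how the new atom appears: as $\beta\downarrow\beta_1^p$,
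\begin{equation}\label{eq:birth}
q_\beta\to q_1^p>0,\qquad m_\beta\to1.
\end{equation}

\begin{remark}[The SK model]
The assumption $p\ge3$ ensures that the infimum in \eqref{eq:beta} is attained.
For $p=2$, formula \eqref{eq:psiprime} below gives $\Psi(t)<t^2/2$ for $t>0$,
and $\Psi(t)\sim t^2/2$ as $t\downarrow0$. The infimum is then $1/2$ and is not
attained. This gives the familiar threshold $1/\sqrt2$, with no positive zero
of $C_\beta$ at the threshold.
\end{remark}

\subsection{A criterion to locate $\beta_1^p$}

The critical point can be computed by bisection on one equation that does not
involve $\beta$. This is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:locate}
The function $p\Psi(t)-(p-1)t\psi(t)$ has exactly one positive zero $t_p$. It
is negative on $(0,t_p)$ and positive on $(t_p,\infty)$. Moreover,
$(\beta_1^p)^2=R(t_p)$ and $q_1^p=\psi(t_p)$.
\end{proposition}

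\section{Characterization of the Parisi measure}\label{sec:char}

For $\mu\in M[0,1]$ write $\alpha_\mu(u)=\mu([0,u])$, and let
$\Phi=\Phi_{\beta,\mu}$ solve the Parisi equation
\begin{equation}\label{eq:pde}
\partial_u\Phi=-\frac{\xi''(u)}2\big[\partial_{xx}\Phi
+\alpha_\mu(u)(\partial_x\Phi)^2\big],\qquad \Phi(x,1)=\log\cosh x,
\end{equation}
on $\mathbb R\times[0,1]$. As in \cite[Section 2]{AC}, the solution is given by
the Cole--Hopf transformation when $\mu$ has finite support, and is extended to
all $\mu$ by continuity. It is even in $x$. If $\alpha_\mu=1$ on $[a,1]$, then
\begin{equation}\label{eq:top}
\Phi(x,u)=\log\cosh x+\tfrac12\big[\xi'(1)-\xi'(u)\big],\qquad a\le u\le1.
\end{equation}
The Parisi functional is
\[
\mathcal P_\beta(\mu)=\log2+\Phi(0,0)
-\frac12\int_0^1u\,\xi''(u)\alpha_\mu(u)\,du.
\]

Let $B$ be a standard Brownian motion and $Z_u=B(\xi'(u))$. For $u\in[0,1]$ set
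\begin{gather}
W(u)=\int_{[0,u]}\big[\Phi(Z_u,u)-\Phi(Z_s,s)\big]\,d\mu(s),\qquad
\Gamma_{\beta,\mu}(u)=\E\big[(\partial_x\Phi(Z_u,u))^2e^{W(u)}\big],\notag\\
F_{\beta,\mu}(u)=\Gamma_{\beta,\mu}(u)-u,\qquad
f_{\beta,\mu}(u)=\frac12\int_0^u\xi''(s)F_{\beta,\mu}(s)\,ds.\label{eq:Ff}
\end{gather}
Since $\Phi$ is even in $x$ and $Z_0=0$, we have $F_{\beta,\mu}(0)=0$. We use
three published results, numbered as in their arXiv versions.

\begin{theorem}\label{thm:known}
Fix $\beta>0$.
\begin{enumerate}
\item[(a)] \textup{(Jagannath--Tobasco \cite[Corollary 3.6]{JT}; see also Chen
\cite[Section 2.1]{ChenVar}.)} A measure $\mu$ equals $\mu_\beta$ if and only
if it gives full mass to the set of maximizers of $f_{\beta,\mu}$ on $[0,1]$.
\item[(b)] \textup{(Auffinger--Chen \cite[Theorem 1(i)]{AC}.)}
$0\in\supp\mu_\beta$.
\item[(c)] \textup{(Auffinger--Chen \cite[Propositions 1(ii) and 3]{AC}.)} The
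map $\mu\mapsto\Gamma_{\beta,\mu}$ is continuous from $M[0,1]$ to $C^1[0,1]$.
\end{enumerate}
\end{theorem}

The sources for (a) write $\Gamma_{\beta,\mu}$ using the diffusion with drift
$\xi''\alpha_\mu\partial_x\Phi$ driven by $Z$. This is the same function: by
It\^o's formula and \eqref{eq:pde}, the Girsanov density of that diffusion is
$\exp\int_0^u\alpha_\mu(s)\,d\Phi(Z_s,s)=e^{W(u)}$. For (c), Proposition 3 of
\cite{AC} gives
$\Gamma_{\beta,\mu}'(u)=\xi''(u)\E[(\partial_{xx}\Phi(Z_u,u))^2e^{W(u)}]$.
Proposition 1(ii) there says that such weighted means of polynomials in the
$x$-derivatives of $\Phi$ are continuous in $u$, and converge uniformly when
the measures converge weakly.

Since $f_{\beta,\mu}$ is continuous and vanishes at $0$, (a) and (b) give
\begin{equation}\label{eq:criterion}
\mu=\mu_\beta\quad\Longleftrightarrow\quad
f_{\beta,\mu}\le0\text{ on }[0,1]\ \text{ and }\int f_{\beta,\mu}\,d\mu=0.
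\end{equation}
In that case $f_{\beta,\mu}$ vanishes on $\supp\mu$. A rescaling lets $\beta$
vary in (c).

\begin{lemma}\label{lem:cont}
The map $(\beta,\mu)\mapsto F_{\beta,\mu}$ is continuous from
$(0,\infty)\times M[0,1]$ to $C^1[0,1]$.
\end{lemma}

\begin{proof}
Fix $b>0$. For $\beta<b$ put $\lambda=(\beta/b)^{2/(p-1)}<1$, and let $\nu$ be
the image of $\mu$ under $u\mapsto\lambda u$. Then
$\xi_b'(\lambda u)=\xi_\beta'(u)$ and $\alpha_\nu(\lambda u)=\alpha_\mu(u)$.
Hence $\Phi_{b,\nu}(x,\lambda u)$ solves the same equation as
$\Phi_{\beta,\mu}(x,u)$. By \eqref{eq:top}, its value at $u=1$ is
$\log\cosh x$ plus a constant. So the two functions differ by that constant,
first for finitely supported $\mu$ and then for all $\mu$ by continuity. A
constant affects neither $\partial_x\Phi$ nor $W$, and therefore
\[
\Gamma_{\beta,\mu}(u)=\Gamma_{b,\nu}(\lambda u),\qquad 0\le u\le1.
\]
The pair $(\lambda,\nu)$ depends continuously on $(\beta,\mu)$, so
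Theorem~\ref{thm:known}(c) at the fixed value $b$ gives the claim for
$\beta<b$. As $b$ is arbitrary, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of replica symmetry}\label{sec:rs}

If $h$ is smooth and $h,h',h''$ grow at most exponentially, the heat equation
gives
\begin{equation}\label{eq:heat}
\frac d{dt}\Big\{e^{-t/2}\,\E h(\sqrt t\,g)\Big\}
=\frac12e^{-t/2}\,\E\big[(h''-h)(\sqrt t\,g)\big].
\end{equation}
For $h=\tanh^2\cdot\cosh=\cosh-1/\cosh$ we have $h''-h=2\cosh^{-3}$. Thus
\begin{equation}\label{eq:psiprime}
\psi'(t)=e^{-t/2}\,\E\cosh^{-3}(\sqrt t\,g)\in(0,1].
\end{equation}
Also $\psi(0)=0$, and $\psi<1$ because $\E\cosh(\sqrt t\,g)=e^{t/2}$. Hence
\begin{equation}\label{eq:bounds}
0<\Psi(t)\le\min\{t^2/2,\,t\}\quad(t>0),\qquad D_\beta(u)<0\quad(u\ge1).
\end{equation}

These bounds suffice for part (1). Proposition~\ref{prop:critical} needs one
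more fact, proved at the end of this subsection.

\begin{lemma}\label{lem:inflection}
For every $\beta>0$, the function $D_\beta''$ has at most one zero in
$(0,\infty)$. Consequently $D_\beta'$ has at most two zeros in $[0,\infty)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
By \eqref{eq:bounds}, $R(t)\ge c_p\max\{t^{2-p},t\}$ for some $c_p>0$. As
$p\ge3$, the positive continuous function $R$ tends to infinity at $0$ and at
$\infty$. So the infimum in \eqref{eq:beta} is attained and $\beta_1^p>0$.

For $\mu=\delta_0$, formula \eqref{eq:top} gives $\partial_x\Phi=\tanh x$ and
$e^{W(u)}=e^{-\xi'(u)/2}\cosh Z_u$. Therefore, on $[0,1]$,
\begin{equation}\label{eq:rs}
F_{\beta,\delta_0}=D_\beta,\qquad f_{\beta,\delta_0}=C_\beta.
\end{equation}
By \eqref{eq:criterion}, $\mu_\beta=\delta_0$ if and only if $C_\beta\le0$ on
$[0,1]$. This is equivalent to $C_\beta\le0$ on $[0,\infty)$, since $C_\beta$
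decreases on $[1,\infty)$ by \eqref{eq:CD} and \eqref{eq:bounds}.

Let $u>0$ and $t=\xi'(u)=p\beta^2u^{p-1}$. Then
$\theta(u)^{p-1}=(p-1)^{p-1}t^p/(p^p\beta^2)$, and so
\begin{equation}\label{eq:sign}
1+\frac{2C_\beta(u)}{\theta(u)}=\frac{\Psi(t)}{\theta(u)}
=\Big(\frac{\beta^2}{R(t)}\Big)^{1/(p-1)}.
\end{equation}
Thus $C_\beta(u)$ has the sign of $\beta^2-R(t)$. As $u$ ranges over
$(0,\infty)$, so does $t$. Hence $\mu_\beta=\delta_0$ if and only if
$\beta^2\le\min R=(\beta_1^p)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Take $\beta=\beta_1^p$ and choose $q>0$ so that $\xi'(q)$ minimizes $R$. By
\eqref{eq:sign}, $C_\beta\le0$ on $(0,\infty)$ and $C_\beta(q)=0$. Hence
$C_\beta'(q)=0$, and $(\beta,q)$ solves \eqref{eq:boundary}.

Now let $(\beta,q)\in(0,\infty)^2$ be any solution. Then $q<1$ by
\eqref{eq:bounds}. Since $C_\beta(0)=C_\beta(q)=0$, Rolle's theorem and
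\eqref{eq:CD} give a zero $r\in(0,q)$ of $D_\beta$. So $D_\beta$ vanishes at
$0$, $r$ and $q$, and $D_\beta'$ has a zero in each of the open intervals
$(0,r)$ and $(r,q)$. By Lemma~\ref{lem:inflection}, $D_\beta'$ has no other
zero. It follows that $D_\beta$ has no fourth zero, and that $D_\beta'\ne0$ at
$0$, $r$ and $q$.

It remains to prove uniqueness. The function $D_\beta$ changes sign at $r$ and
at $q$, and $D_\beta(1)<0$. So $C_\beta$ strictly decreases on $[0,r]$,
strictly increases on $[r,q]$ and strictly decreases on $[q,\infty)$. Thus
$C_\beta<0$ on $(0,\infty)\setminus\{q\}$. By \eqref{eq:sign}, $R\ge\beta^2$,
with equality exactly at $\xi'(q)$. Hence $\beta=\beta_1^p$, and $\xi'(q)$ is
the only minimizer of $R$, which determines $q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
The function in the statement equals $t\Psi(t)R'(t)/R(t)$. Suppose $R'(t)=0$,
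and define $\beta,q>0$ by $\beta^2=R(t)$ and $\xi_\beta'(q)=t$. Then
\eqref{eq:sign} gives $C_\beta(q)=C_\beta'(q)=0$, so
$(\beta,q)=(\beta_1^p,q_1^p)$ by Proposition~\ref{prop:critical}. Therefore $R$
has exactly one critical point $t_p$, and $D_\beta(q)=0$ reads
$q_1^p=\psi(t_p)$. The signs follow because $R$ tends to infinity at both ends.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inflection}]
For $t>0$, let $\langle\cdot\rangle_t$ denote the mean under the probability
density on $(0,\infty)$ proportional to $e^{-x^2/(2t)}\cosh^{-3}x$.
Differentiating \eqref{eq:psiprime} under the expectation gives
\[
\frac{t\psi''(t)}{\psi'(t)}=-\frac t2-\frac32\langle x\tanh x\rangle_t.
\]
Let $u>0$ and $t=\xi'(u)$, so that $u\,dt/du=(p-1)t$. Taking the logarithmic
derivative of $D_\beta'(u)+1=\xi''(u)\psi'(t)>0$, we obtain
\begin{equation}\label{eq:key}
\frac{uD_\beta''(u)}{D_\beta'(u)+1}
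=p-2-\frac{p-1}2\Big(t+3\langle x\tanh x\rangle_t\Big).
\end{equation}
Differentiating the density in $t$ gives
\[
\frac d{dt}\langle x\tanh x\rangle_t
=\frac{\langle x^2\cdot x\tanh x\rangle_t
-\langle x^2\rangle_t\langle x\tanh x\rangle_t}{2t^2}\ge0.
\]
The inequality is Chebyshev's: $x^2$ and $x\tanh x$ both increase on
$(0,\infty)$. So the right side of \eqref{eq:key} is strictly decreasing in
$t$, hence in $u$, and it vanishes at most once. The claim about $D_\beta'$
follows from Rolle's theorem.
\end{proof}

\begin{remark}\label{rem:same}
For $h=\cosh\cdot\log\cosh$ one has $h''-h=(1+\tanh^2)\cosh$. So
\eqref{eq:heat} gives
\[
\Psi(t)=2e^{-t/2}\,\E\big[\cosh(\sqrt t\,g)\log\cosh(\sqrt t\,g)\big]-t.
\]
This identifies our $C_\beta$ with the one in \cite{Zhou1}.
\end{remark}

\subsection{Proof of one-step replica symmetry breaking}\label{sec:rsb}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
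Write $F_\beta=F_{\beta,\mu_\beta}$, $f_\beta=f_{\beta,\mu_\beta}$ and
$D=D_{\beta_1^p}$.

\smallskip
\emph{Step 1: $F_\beta\to D$ in $C^1[0,1]$ as $\beta\to\beta_1^p$.}
Suppose that $\beta_n\to\beta_1^p$ and $\mu_{\beta_n}\to\nu$ weakly. By
Lemma~\ref{lem:cont}, $f_{\beta_n}\to f_{\beta_1^p,\nu}$ uniformly, so both
conditions in \eqref{eq:criterion} pass to the limit. Hence
$\nu=\mu_{\beta_1^p}$, which is $\delta_0$ by part (1). Since $M[0,1]$ is
compact, $\mu_\beta\to\delta_0$ as $\beta\to\beta_1^p$. Now apply
Lemma~\ref{lem:cont} and \eqref{eq:rs}.

\smallskip
\emph{Step 2: $F_\beta$ has at most three zeros.}
By Proposition~\ref{prop:critical}, the zeros $0,r,q_1^p$ of $D$ lie in three
disjoint intervals, relatively open in $[0,1]$, on which $|D'|$ is bounded away
from zero. On the compact complement of these intervals, $|D|$ is bounded away
from zero. Also $D(1)<0$. By Step 1, there is $\epsilon_p>0$ such that for
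$\beta_1^p<\beta\le\beta_1^p+\epsilon_p$ the function $F_\beta$ is strictly
monotone on each of the three intervals, has no zero outside them, and
satisfies $F_\beta(1)<0$. Fix such a $\beta$.

\smallskip
\emph{Step 3: the support has exactly two points.}
Suppose that $\supp\mu_\beta$ contains two positive points $q<q'$. By
\eqref{eq:criterion},
\[
f_\beta(0)=f_\beta(q)=f_\beta(q')=0=\max_{[0,1]}f_\beta.
\]
Recall that $f_\beta'=\frac12\xi''F_\beta$, with $\xi''>0$ on $(0,1]$. By
Rolle's theorem, $F_\beta$ has a zero in $(0,q)$ and another in $(q,q')$. It
also vanishes at $q$, which is an interior maximizer of $f_\beta$, and at $0$.
These four zeros contradict Step 2.

So the support has at most one positive point. It has one, say $q_\beta$,
because $\mu_\beta\ne\delta_0$ by part (1). It contains $0$ by
Theorem~\ref{thm:known}(b). Hence
\[
\mu_\beta=m_\beta\delta_0+(1-m_\beta)\delta_{q_\beta},\qquad 0<m_\beta<1.
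\]
Finally $f_\beta'(1)<0$, so $1$ does not maximize $f_\beta$, and $q_\beta<1$.
\end{proof}

To obtain \eqref{eq:birth}, note that $F_\beta$ vanishes at $0$, at a point of
$(0,q_\beta)$ and at $q_\beta$, by the reasoning of Step 3. So $q_\beta$ lies
in the interval around $q_1^p$ chosen in Step 2. That interval can be taken
arbitrarily short if $\beta$ is close enough to $\beta_1^p$, and thus
$q_\beta\to q_1^p>0$. Since $\mu_\beta\to\delta_0$, it follows that
$m_\beta\to1$.

\end{document}
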